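\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{The price of a parameter in a regular staged tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regular staged trees are the staged trees whose models are regular exponential families. We prove the conjecture that they are balanced, derive a normal form for them, and use it to determine when the Bayesian information criterion can select among them. For a contingency table with $N$ cells the critical sample size is $N^{(1/2+o(1))\log N/\log\log N}$, which exceeds every power of $N$. We find the sharp minimal penalty per parameter, the extent of overfitting below it, and the minimax rate of estimation.
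\end{abstract}

\noindent\textbf{Keywords:} Bayesian Information Criterion; Chain Event Graph; Exponential Family; Minimal Penalty; Staged Tree.

\section{Introduction}

Staged trees express context-specific independence by colouring the vertices of an event tree \citep{CGS}. They are commonly learnt by optimizing the Bayesian information criterion, or BIC \citep{SL,CLRV,LV}. This practice rests on the theorem of \citet{GLM} that staged tree models are curved exponential families, to which the consistency result of \citet{Haughton} applies. The same authors characterized the \emph{regular} staged trees, whose models are regular exponential families, and conjectured that all of these are balanced.

Haughton's result keeps the tree fixed, so it does not say how much data a given tree requires. We answer this question by 1.\,proving the conjecture and deducing a normal form for regular staged trees and by 2.\,using the normal form to compute, with the exact constant, how well these trees can fit noise.

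Consider $p$ variables with $\kappa$ values each, and put
\[
N=\kappa^p,\qquad \Lambda=\frac{(\log N)^2}{\log\log N}.
\]
For samples of size $n\ge\sqrt N$ the critical penalty on the log-likelihood is $\Lambda/4$ per parameter (Theorem~\ref{thm:main}). Above this value the selected tree satisfies an oracle inequality for every true distribution. Below it, uniform noise yields a tree with exponentially many stages, and we determine the exponent. The BIC charges $\frac12\log n$, so it becomes consistent only at $\log n=\Lambda/2$ (Theorem~\ref{thm:bic}). When $n$ is any fixed power of $N$ it fits uniform noise with $\min(n,N)^{1+o(1)}$ parameters. No other method avoids a cost of order $\Lambda$ per parameter (Theorem~\ref{thm:minimax}). The regular trees lie strictly between the simple trees, for which the BIC needs $N^{2+o(1)}$ observations, and general staged trees, for which it needs $e^{\Theta(N)}$.

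We know of no earlier consistency threshold for staged trees with a growing number of variables. For Markov chains and context trees the BIC remains consistent over growing classes \citep{CS,CT}. In regression and Gaussian graphical models it needs a correction logarithmic in $p$ \citep{CC,FD}, whereas here the correction is almost quadratic in $p$. The notion of a minimal penalty is due to \citet{BM}. Our upper bounds use weighted union bounds in the manner of \citet{BC} and \citet{BBM}, and our lower bounds borrow from \citet{Shannon} the idea of attaching a shared collection of small graphs to the leaves of a large tree. The scale $\Lambda$ arises because regularity lets each leaf draw on about $p/\log p$ such collections at once.

\section{Regular staged trees}

\subsection{Regular trees are balanced}

A \emph{staged tree} $\T$ is a finite rooted tree whose inner vertices are partitioned into \emph{stages}. A vertex $v$ in stage $s$ has children $v1,\dots,v\kappa_s$, where $\kappa_s\ge2$, and the edge to $vj$ carries the label $\theta_{sj}$. Each root-to-leaf path is assigned the product of its labels. The model $\M(\T)$ is the set of distributions obtained when every $(\theta_{s1},\dots,\theta_{s\kappa_s})$ is a positive probability vector. Its dimension is $d(\T)=\sum_s(\kappa_s-1)$.

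For now we treat the labels as indeterminates. The interpolating polynomial $t_v$ \citep{GS} and the downward monomial $D_v$ equal one at a leaf, and otherwise
\[
t_v=\sum_{j=1}^{\kappa_s}\theta_{sj}t_{vj},\qquad D_v=\theta_{s\kappa_s}D_{v\kappa_s}.
\]
Following \citet{GLM}, the tree is \emph{regular} if the ratios $D_{vj}/D_{v\kappa_s}$ depend on $v$ only through its stage. It is \emph{balanced} if the same holds for the ratios $t_{vj}/t_{v\kappa_s}$, and \emph{simple} if it holds for the $t_{vj}$ themselves. Their Proposition~2 shows that regularity is equivalent to linearity of the stage constraints in the natural parameters, and their Proposition~3 shows that balanced trees are regular. Their Conjecture~1 is the converse. It is close to the theorem of \citet{DG} that a tree is balanced exactly when its vanishing ideal is the toric ideal of its path monomials, and it has a short direct proof.

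\begin{theorem}\label{thm:balanced}
Every regular staged tree is balanced.
\end{theorem}

\begin{proof}
The height of a vertex is its largest distance to a leaf below it. Let the rank of a stage be the least height of its vertices. By regularity, $\rho_{sj}=D_{vj}/D_{v\kappa_s}$ is the same Laurent monomial for all $v$ in stage $s$. Choosing $v$ of least height shows that it involves only labels $\theta_{r\kappa_r}$ of stages $r$ of smaller rank. We can therefore define rational functions
\[
\psi_s=\sum_{j}\theta_{sj}\,\rho_{sj}(\psi)
\]
by induction on the rank, where the argument $\psi$ means that $\psi_r$ is substituted for each $\theta_{r\kappa_r}$. These functions are positive at positive arguments, hence nonzero.

We claim that $t_v=D_v(\psi)$. This is true at the leaves, and by induction on the height
\[
t_v=\sum_j\theta_{sj}D_{vj}(\psi)=D_{v\kappa_s}(\psi)\,\psi_s=D_v(\psi).
\]
Thus $t_{vj}/t_{v\kappa_s}=\rho_{sj}(\psi)$ depends on $v$ only through $s$.
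\end{proof}

\subsection{Regular trees as stage diagrams}

From now on all trees are trees \emph{on the variables} $X_1,\dots,X_p$, which take values in $[\kappa]=\{1,\dots,\kappa\}$. This means that every inner vertex observes a variable, its $j$th edge stands for the value $j$, every root-to-leaf path observes each variable once, and all vertices in a stage $s$ observe the same variable $X_{i(s)}$. The order of observation may vary between paths. The tree is \emph{ordered} if that order is always $1,\dots,p$. A tree with $k$ stages has dimension $(\kappa-1)k$, and $p\le k\le N$.

A \emph{stage diagram} consists of finitely many stages $s$, each with a variable $i(s)$ and a \emph{scope} $V_s\subseteq[p]$ containing $i(s)$, together with
\begin{itemize}
\item a root list $L_0$ of stages whose scopes partition $[p]$, and
\item for every $s$ and $j\in[\kappa]$ a list $L_{sj}$ of stages whose scopes partition $V_s\setminus\{i(s)\}$.
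\end{itemize}
An entry of a list is a \emph{link}, and every stage must be reachable from $L_0$ by links. The diagram is \emph{ordered} if $i(s)=\min V_s$ for all $s$, and \emph{simple} if every list has at most one entry. Graphs of this kind are known in knowledge compilation as decision-DNNFs \citep{HD} and are related to probabilistic decision graphs \citep{Jaeger}.

A diagram unfolds into a staged tree as follows. Initially the stages in $L_0$ are pending. At each step choose a pending stage $s$, observe the value $j$ of its variable, and replace $s$ by the stages in $L_{sj}$. The pending scopes always partition the unobserved variables. For each $i$, an outcome $x\in[\kappa]^p$ thus \emph{visits} exactly one stage $s_i(x)$ with variable $i$. This stage is found by always following the link whose scope contains $i$, so it does not depend on the choices made. The model consists of the distributions
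\[
P_\theta(x)=\prod_{i=1}^p\theta_{s_i(x),x_i}.
\]

\begin{proposition}\label{prop:diagram}
The models of regular trees with $k$ stages are exactly the models of stage diagrams with $k$ stages. The same holds for ordered trees and ordered diagrams, and for simple trees and simple diagrams.
\end{proposition}

\begin{proof}
Given a diagram, define polynomials recursively by
\begin{equation}\label{eq:F}
F_s=\sum_j\theta_{sj}\prod_{r\in L_{sj}}F_r .
\end{equation}
In an unfolding, $t_v$ is the product of the $F_r$ over the stages pending at $v$. So the unfolding is balanced and hence regular. It is simple if the diagram is simple. An ordered diagram gives an ordered tree if we always choose the pending stage with the least variable.

Conversely, let $\T$ be regular. We factor in $\mathbb Z[\theta]$ and normalize factors to be positive at $\theta=(1,\dots,1)$. For $v$ in stage $s$ let $g_v=\gcd(t_{v1},\dots,t_{v\kappa})$. By Theorem~\ref{thm:balanced}, the polynomials $A_{sj}=t_{vj}/g_v$ do not depend on $v$. They have no common factor and do not involve the labels of $s$. Hence $F_s=\sum_j\theta_{sj}A_{sj}$ is irreducible, and $t_v=g_vF_s$.

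Distinct stages $r,s$ have $F_r\ne F_s$. Indeed, if some vertex of $r$ lies below a vertex of $s$ then $F_r$ does not involve the labels of $s$, and otherwise $F_s$ does not involve the labels of $r$. Since $g_v$ divides $t_{v1}$, induction on the height shows that every $t_v$ is a product of polynomials $F_r$. So is every $A_{sj}$. Let $L_{sj}$ list the factors of $A_{sj}$, and let $L_0$ list those of the polynomial $t$ at the root.

Each $t_v$ is homogeneous of degree zero or one in the labels belonging to any given variable, and its factors inherit this property. Let $V_s$ be the set of variables in which $F_s$ has degree one. Comparing degrees gives the required partitions, and \eqref{eq:F} holds. Every label occurs in $t$, so every stage is reachable. The diagram and the tree have the same polynomial $t$. Each monomial of $t$ determines its outcome, so they have the same model. If $\T$ is ordered then $V_s\subseteq\{i(s),\dots,p\}$.

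If $\T$ is simple then $t_v$ depends only on the stage $s$ of $v$. In that case we instead put $F_s=t_v$, fix one vertex $v$ in each stage, and let $L_{sj}$ contain the stage of $vj$, or nothing if $vj$ is a leaf. With $L_0$ containing the stage of the root, the preceding paragraph applies again.
\end{proof}

We henceforth identify regular trees with diagrams.

\begin{example}
For three binary variables, consider the model in which $X_1$ is independent of $(X_2,X_3)$. Its diagram has two root stages, with scopes $\{1\}$ and $\{2,3\}$. The two lists of the second link to two different stages with scope $\{3\}$. The collider $X_1\to X_3\leftarrow X_2$ is not a regular exponential family and has no diagram.
\end{example}

We also use diagrams on subsets of the variables. The next lemma describes the models with few stages.

\begin{lemma}\label{lem:excess}
The model of a diagram with $p+h$ stages is the product of the model of a diagram with $|W|+h$ stages on a set $W$ of at most $2h$ variables and the independence model on the other variables. If the original diagram is simple, all lists of the new one except its root list have at most one entry.
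\end{lemma}

\begin{proof}
Call a variable lone if it has only one stage. At most $h$ variables are not lone. Let $s$ be the stage of a lone variable $i$. If $r\ne s$ and $i\in V_r$ then every list of $r$ leads to $s$, so $V_s\subset V_r$. Replace $V_r$ by $V_r\setminus V_s$ for all such $r$, delete $s$ from all lists, and add it to $L_0$. This gives a diagram in which every outcome visits the same stages as before.

After doing this for all lone variables, each root scope contains exactly one lone variable. Let $W$ be the union of the root scopes with more than one element.
\end{proof}

\section{Regular staged trees have a sharp critical penalty}

\subsection{Penalized likelihood}

We observe $n$ independent draws from a distribution $P$ on $[\kappa]^p$. Write $\ell(Q)$ for the log-likelihood of $Q$, and $\ell(\T)$ for its maximum over the closure $\overline\M(\T)$ of the model. Given a \emph{price} $\lambda>0$, let $\hat\T$ be any maximizer of
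\begin{equation}\label{eq:crit}
\ell(\T)-\lambda\,d(\T)
\end{equation}
over a class of trees. Let $\hat d$ be its dimension and $\hat P$ its maximum likelihood estimate. The BIC is the case $\lambda=\frac12\log n$. Unless stated otherwise, the class consists either of all regular trees or of all ordered regular trees, and our results hold for both choices.

In asymptotic statements $p\to\infty$ with $\kappa$ fixed, while $n$, $\lambda$ and $P$ may depend on $p$. \emph{With high probability} means with probability tending to one. Positive constants $c,C$ depend only on fixed quantities and may change from line to line. We write $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, so that $H^2(P,Q)\le\KL(P\|Q)$.

For a diagram, let $n_{sj}$ count the observations that visit $s$ and have $x_{i(s)}=j$, and let $n_s=\sum_jn_{sj}$. The maximum likelihood estimate $\hat P_\T$ has labels $\hat\theta_{sj}=n_{sj}/n_s$ whenever $n_s>0$.

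\begin{lemma}\label{lem:lik}
For every diagram $\T$ and every $Q\in\overline\M(\T)$ we have $\ell(\T)-\ell(Q)=n\KL(\hat P_\T\|Q)$. Furthermore, $\hat\T$ has at most $np$ stages.
\end{lemma}

\begin{proof}
The counts satisfy
\[
n_s=n\,\mathbf 1\{s\in L_0\}+\sum_{(r,j):\,s\in L_{rj}}n_{rj},
\]
and so do their expectations under $\hat P_\T$. By induction on decreasing $|V_s|$, the expectation of each $n_{sj}$ under $\hat P_\T$ equals its observed value. Both sides of the claimed identity are therefore $\sum n_{sj}\log(\hat\theta_{sj}/\theta_{sj})$, where $Q=P_\theta$.

Whenever $n_r>0=n_{rj}$, replace $L_{rj}$ by a list $L_{rj'}$ with $n_{rj'}>0$. The unvisited stages become unreachable and can be discarded. This preserves $\ell(\T)$ and the class. So every stage of $\hat\T$ is visited, and each observation visits only $p$ stages.
\end{proof}

The sample sizes of interest are so large that we need a deviation bound free of $\log n$. We use Theorem~I.3 of \citet{Agrawal}. It implies that the empirical distribution $\hat\pi$ of $n$ draws from any distribution $\pi$ on $K$ points satisfies
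\begin{equation}\label{eq:agrawal}
\E\exp\bigl(\tfrac n2\KL(\hat\pi\|\pi)\bigr)\le2^{K-1}.
\end{equation}

\begin{lemma}\label{lem:dev}
Consider a finite family of diagrams with weights $\omega_\T$ such that $\sum e^{-\omega_\T}\le1$. Let $\xi>0$, and for $\T$ with $k$ stages put
\[
B_\T=\omega_\T+\xi+Ck\log\Bigl(2p\Bigl(1+\frac{\omega_\T+\xi}{k}\Bigr)\Bigr),
\]
where $C$ is large enough in terms of $\kappa$. For every $P$ and $n$, with probability at least $1-3e^{-\xi}$, all $\T$ in the family and all $Q\in\overline\M(\T)$ satisfy
\begin{equation}\label{eq:dev}
\ell(Q)-\ell(P)\le B_\T,\qquad nH^2(P,Q)\le3\bigl(\ell(P)-\ell(Q)\bigr)+6B_\T .
\end{equation}
For a diagram on a subset of the variables, $P$ and the data are replaced by their margins.
\end{lemma}

\begin{proof}
Let $S_i=\sum_{s:\,i(s)=i}\sum_j(\sqrt{n_{sj}}-\sqrt{\E n_{sj}})^2$. If variable $i$ has $k_i$ stages, these counts form a multinomial vector with $\kappa k_i$ cells. So $\E e^{S_i/2}\le2^{\kappa k_i}$ by \eqref{eq:agrawal}, and H\"older's inequality gives $\E\exp(\sum_iS_i/(2p))\le2^{\kappa k/p}$. Outside an event of probability $e^{-\xi}$, every $\T$ therefore satisfies
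\begin{equation}\label{eq:ball}
\sum_iS_i\le K_\T:=2\kappa k+2p(\omega_\T+\xi).
\end{equation}

Put $y_{sj}=\lfloor\sqrt{n_{sj}}\rfloor+1$, and let $\tilde Q\in\M(\T)$ have labels proportional to $y_{sj}^2$ within each stage. Applying $\log z\le z-1$ twice,
\[
\ell(\T)-\ell(\tilde Q)\le\sum_{s,j}\Bigl(n_{sj}\log\frac{n_{sj}}{y_{sj}^2}+y_{sj}^2-n_{sj}\Bigr)\le\sum_{s,j}\frac{(y_{sj}^2-n_{sj})^2}{y_{sj}^2}\le4\kappa k .
\]
Under \eqref{eq:ball}, the unit cube centred at the integer vector $y$ lies in a deterministic ball of radius $3\sqrt{K_\T}$ in $\mathbb R^{\kappa k}$. Comparing volumes, $\tilde Q$ belongs to a deterministic set of at most $E_\T=(18\pi eK_\T/(\kappa k))^{\kappa k/2}$ distributions.

For a fixed $Q'$ we have $\E e^{\ell(Q')-\ell(P)}\le1$ and $\E e^{(\ell(Q')-\ell(P))/2}\le e^{-nH^2(P,Q')/2}$. Put $B'=\omega_\T+\xi+\log E_\T$. By Markov's inequality and a union bound, outside a further event of probability $2e^{-\xi}$ every $\T$ satisfies
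\[
\ell(\tilde Q)-\ell(P)\le B',\qquad nH^2(P,\tilde Q)\le\ell(P)-\ell(\tilde Q)+2B'.
\]
Since $B'+4\kappa k\le B_\T$, the first claim follows. For the second, use the triangle inequality along $P,\tilde Q,\hat P_\T,Q$ and Lemma~\ref{lem:lik}:
\begin{align*}
\tfrac n3H^2(P,Q)&\le\bigl(\ell(P)-\ell(\tilde Q)+2B'\bigr)+\bigl(\ell(\T)-\ell(\tilde Q)\bigr)+\bigl(\ell(\T)-\ell(Q)\bigr)\\
&\le\ell(P)-\ell(Q)+2(B'+4\kappa k).\qedhere
\end{align*}
\end{proof}

The expression for $B_\T$ increases with $k$, so we may replace $k$ by an upper bound.

\subsection{An upper bound on the fit}

Counting all diagrams would waste weight on links to stages of small scope. We avoid this by first enlarging each model.

\begin{proposition}\label{prop:upper}
There is a sequence $\epsilon_p\to0$ with the following property. For every $P$ and $n$, with probability at least $1-3e^{-p}$, the inequalities \eqref{eq:dev} hold for all regular trees $\T$ and all $Q\in\overline\M(\T)$ with
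\[
B_\T=\bigl(\tau(1-\tau)+\epsilon_p\bigr)\Lambda\,d(\T),\qquad\tau=\frac{\log d(\T)}{\log N}.
\]
\end{proposition}

\begin{proof}
Let $\T$ be a diagram with $k$ stages. Scopes shrink along links, so a visit to $s$ can be forced by fixing at most $p-|V_s|$ variables. A uniformly distributed outcome thus visits $s$ with probability at least $\kappa^{|V_s|-p}$. It visits $p$ stages in all, whence $\sum_s\kappa^{|V_s|-p}\le p$. Jensen's inequality gives
\begin{equation}\label{eq:kraft}
\sum_s|V_s|\le k\bigl(p-\log_\kappa(k/p)\bigr).
\end{equation}

Let $b=\lfloor\log_\kappa(p/\log^3p)\rfloor$. Call a stage large if its scope has more than $b$ elements, and small otherwise. Keep the large stages, their lists and the root list. In these lists replace each link to a small stage by a link to a new saturated tree on the same scope, with its variables in increasing order. Saturated means that every inner vertex is a stage of its own. The resulting diagram $\T^+$ satisfies $\M(\T)\subseteq\M(\T^+)$, and its number of stages is at most
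\begin{equation}\label{eq:kplus}
k+(\kappa k+1)p\kappa^b\le Ckp^2/\log^3p .
\end{equation}

We now count the possible $\T^+$. Traverse the large stages depth first, taking the entries of each list in the order of their least variables. Each large stage is discovered through one link. Call the other links to large stages repeated, and let $I$ be their number. The scope sizes of all links in the retained lists sum to $p+\kappa\sum_{\text{large}}(|V_s|-1)$, and the discovering links account for $\sum_{\text{large}}|V_s|$. By \eqref{eq:kraft},
\[
I\le I_k:=\frac{p+(\kappa-1)k\bigl(p-\log_\kappa(k/p)\bigr)}{b}.
\]
To specify $\T^+$ it suffices to record, in the order of traversal, the variable of each large stage, the partition given by each retained list, which of its links are repeated, and the target of each repeated link. Thus at most $p^k(2p)^{p(\kappa k+1)}k^{I_k}$ diagrams $\T^+$ arise from diagrams with $k$ stages.

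Recall that $p\le k\le N$ and $b\sim\log_\kappa p$, and note that $\Lambda\sim(p\log\kappa)^2/\log p$. The logarithm of our count is therefore
\[
(\kappa-1)k\,\frac{(p-\log_\kappa k)\log k}{b}+O(kp\log p)=\bigl(\tau(1-\tau)+o(1)\bigr)\Lambda\,d(\T),
\]
uniformly in $k$. Apply Lemma~\ref{lem:dev} to the family of pairs $(k,\T^+)$, with this logarithm plus $\log N$ as the weight and with $\xi=p$. By \eqref{eq:kplus}, the remaining terms of $B_{\T^+}$ are $O(kp^2/\log^2p)=o(\Lambda k)$.
\end{proof}

\subsection{Regular trees that fit noise}\label{sub:noise}

Call $P$ \emph{padded} if $P=P_0\otimes\nu^{\otimes(p-q)}$, where $P_0$ is a fixed positive distribution on the first $q$ variables and $\nu$ is a fixed positive distribution on $[\kappa]$. This describes a fixed dependence structure among a growing number of irrelevant variables. Let $\eta$ be the least of the conditional probabilities $P(x_i\mid x_1,\dots,x_{i-1})$. The uniform distribution is padded, with $\eta=1/\kappa$. We show that Proposition~\ref{prop:upper} is sharp even for such $P$.

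Choose integers $m\ge q$, $a\ge0$, $g\ge1$, $R\ge1$ and $1\le A\le\kappa^a$ with $m+R(a+g+1)\le p$. After the first $m$ variables, form $R$ consecutive \emph{blocks} $(U_l,Z_l,Y_l)$ whose three parts have $a$, $g$ and one variables. Number the values of $U_l$ from $1$ to $\kappa^a$ and those of $Z_l$ from $1$ to $G=\kappa^g$. A \emph{group} is a triple $(w,l,u)\in[\kappa]^m\times[R]\times[A]$, so there are $J=\kappa^mRA$ groups. Each group has $G$ \emph{cells}, namely the events
\[
\gamma=\{(X_1,\dots,X_m)=w,\ U_l=u,\ Z_l=z\},\qquad z\in[G].
\]
Fix $\zeta>0$ and a function $\phi$ on $[\kappa]$ with mean zero and variance one under $\nu$. Put $\delta_\gamma=\zeta/\sqrt{nP(\gamma)}$. A \emph{selection} $f$ is a choice of one cell from each group. When all $\delta_\gamma$ are small, it defines a positive distribution
\[
Q_f(x)=P(x)\prod_{\gamma\in f:\ x\in\gamma}\bigl(1+\delta_\gamma\phi(y_{l(\gamma)})\bigr),
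\]
where $l(\gamma)$ is the block of $\gamma$. Let $\mu_G$ be the expected maximum of $G$ independent standard normal variables, and recall that $\mu_G^2\sim2\log G$ as $G\to\infty$.

\begin{lemma}\label{lem:gain}
Let $P$ be padded, let $g$ be fixed and let $\zeta=\mu_G$. If $m\to\infty$ and $n\eta^{m+a+g}\to\infty$ then $J^{-1}\max_f\bigl(\ell(Q_f)-\ell(P)\bigr)\to\mu_G^2/2$ in probability.
\end{lemma}

\begin{proof}
Let $S_\gamma$ be the sum of $\log(1+\delta_\gamma\phi(y_{l(\gamma)}))$ over the observations in $\gamma$. The maximum over $f$ equals $\Gamma=\sum_{\text{groups}}\max_\gamma S_\gamma$.

By assumption $\delta_\gamma\to0$ uniformly. Hence $S_\gamma$ is a sum of $n$ independent uniformly small terms, with mean tending to $-\zeta^2/2$ and variance tending to $\zeta^2$. The cells of a group are disjoint, so the covariances within a group are $O(1/n)$. By the central limit theorem, along any sequence of groups the $G$ variables $S_\gamma$ converge jointly to independent normal variables. Their second moments are bounded, so
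\[
\E\max_\gamma S_\gamma\to\zeta\mu_G-\zeta^2/2=\mu_G^2/2
\]
uniformly over the groups.

Deleting an observation $x$ changes $\Gamma$ by at most $C\sum_{\gamma\ni x}\delta_\gamma$, a sum of at most $R$ terms. The Efron--Stein and Cauchy--Schwarz inequalities give
\[
\operatorname{Var}\Gamma\le CnR\sum_\gamma P(\gamma)\delta_\gamma^2\le CRJ=o(J^2).\qedhere
\]
\end{proof}

All these selections can be realized with few parameters.

\begin{proposition}\label{prop:lower}
Let $P$ be padded. For every $\varepsilon\in(0,1)$ there is an integer $g$ with the following property. If
\[
\log p=o(m),\qquad n\eta^{(1+\varepsilon)m}\ge1,\qquad 1\le R\le\frac{p-m}{\log_\kappa m+g+2},
\]
then with high probability some ordered regular tree $\T$ satisfies
\[
d(\T)=(1+o(1))\kappa^m,\qquad\ell(\T)-\ell(P)\ge(1-\varepsilon)\,\kappa^mRm\log\kappa .
\]
If $R=1$ then $\T$ is simple.
\end{proposition}

\begin{proof}
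For fixed $g$, put $A=\lfloor(m-\sqrt{m\log p})/g\rfloor\sim m/g$ and $a=\lceil\log_\kappa A\rceil$. Then the $R$ blocks fit among the $p$ variables.

Let $f$ be any selection. Under $Q_f$, given the value $w$ of the first $m$ variables, the blocks and the leftover variables are independent. The conditional law of block $l$ is determined by the number $P(w)$ and by the map $[A]\to[G]$ that $f$ assigns to $(w,l)$. As $P(w)$ takes at most $\kappa^q(p+1)^\kappa$ values, each block has at most $p^CG^A$ conditional laws.

Take a saturated tree on the first $m$ variables. For each block and each of its conditional laws that occurs, take one saturated tree on that block. Link the end of the path $w$ to the $R$ trees of its conditional laws. Finally give each leftover variable one stage, and attach these stages as a common chain below all trees of the last block. This diagram is ordered, it is simple if $R=1$, and its model contains $Q_f$. Its first part has dimension $\kappa^m-1$, and the rest has dimension at most
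\[
p^CG^A\le p^C\kappa^{m-\sqrt{m\log p}}=o(\kappa^m).
\]

Now choose $g$ with $\mu_G^2/2\ge(1-\varepsilon/2)g\log\kappa$. Lemma~\ref{lem:gain} applies because $a+g=o(m)$. Since $J\sim\kappa^mRm/g$, the best selection gives the stated bound.
\end{proof}

For $m=\lfloor\tau p\rfloor$ with $0<\tau<1$ and the largest permitted $R$,
\begin{equation}\label{eq:ratio}
Rm\log\kappa\sim\tau(1-\tau)\Lambda .
\end{equation}
So the two propositions match. A search among regular trees of dimension about $N^\tau$ gains $\tau(1-\tau)\Lambda$ in log-likelihood per parameter, against the $1/2$ that Wilks' theorem gives for a single model.

\subsection{The critical penalty}

Suppose that $\log n/\log N\to\alpha\in(0,\infty]$, and put
\[
\beta^*=\begin{cases}\alpha(1-\alpha)&\text{if }\alpha\le1/2,\\ 1/4&\text{if }\alpha\ge1/2.\end{cases}
\]

\begin{theorem}\label{thm:main}
The critical price for regular staged trees is $\beta^*\Lambda$, in the following sense.
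\begin{enumerate}
\item Let $\lambda\ge(\beta^*+\varepsilon)\Lambda$ for a fixed $\varepsilon>0$. For arbitrary $P$, with high probability
\begin{equation}\label{eq:oracle}
\lambda\hat d+nH^2(P,\hat P)\le C\inf_{\T}\inf_{Q\in\overline\M(\T)}\bigl\{\lambda\,d(\T)+\ell(P)-\ell(Q)\bigr\},
\end{equation}
where $\T$ ranges over the class.
\item Suppose in addition that $P\in\M(\T_0)$ for a tree $\T_0$ of the class with $p+o(\sqrt\Lambda)$ stages. Then $\hat d\le d(\T_0)$ with high probability.
\item Let $\lambda/\Lambda\to\beta\in[0,\beta^*)$. Let $P$ be uniform, or let $\alpha=\infty$ and $P$ be padded. Then
\[
\frac{\log\hat d}{\log N}\to\tau^*=\min\Bigl\{\alpha,\frac{1+\sqrt{1-4\beta}}2\Bigr\}
\]
in probability. For uniform $P$ the same holds with $n\KL(\hat P\|P)$ in place of $\hat d$.
\end{enumerate}
\end{theorem}

The term $\ell(P)-\ell(Q)$ in \eqref{eq:oracle} has mean $n\KL(P\|Q)$, so the first part covers misspecified models as well.

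\begin{proof}
We work on the event of Proposition~\ref{prop:upper} and put $\hat\tau=\log\hat d/\log N$. By Lemma~\ref{lem:lik}, $\hat\tau\le\min\{\alpha,1\}+o(1)$.

For the first claim, this gives $B_{\hat\T}\le(\beta^*+o(1))\Lambda\hat d\le(1-c)\lambda\hat d$. Let $K$ be the infimum in \eqref{eq:oracle}. Since $\hat\T$ maximizes \eqref{eq:crit},
\[
\lambda\hat d+\ell(P)-\ell(\hat P)\le K .
\]
The first inequality in \eqref{eq:dev} now yields $c\lambda\hat d\le K$. The second yields $nH^2(P,\hat P)\le3K+6\lambda\hat d$. This proves \eqref{eq:oracle}.

For the second claim, let $\T_0$ have $p+h_0$ stages. By \eqref{eq:oracle} with $Q=P$, the tree $\hat\T$ has at most $Cp$ stages. It remains to exclude every $\T$ with $p+h$ stages, where $h_0<h\le Cp$. Let $W$ be the union of the sets that Lemma~\ref{lem:excess} gives for $\T$ and $\T_0$. Both models are products of a model on $W$ and the independence model elsewhere. For $\T$ the first factor has a diagram $\T_W$ with at most $5h$ stages, and for $\T_0$ it contains the margin $P_W$. Hence
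\[
\ell(\T)-\ell(\T_0)\le\ell(\T_W)-\ell(P_W).
\]
A diagram is determined by its lists and the variables of its stages. So there are at most $\exp(C(h^2+h\log p))$ diagrams with at most $5h$ stages on subsets of the variables. Apply Lemma~\ref{lem:dev} with the logarithm of this number plus $h$ as the weight and with $\xi=\log p$. With high probability, all the trees in question satisfy
\begin{equation}\label{eq:local}
\ell(\T)-\ell(\T_0)\le C(h^2+h\log p).
\end{equation}
If $h<2h_0$, the right side is $o(\Lambda)$. If $h\ge2h_0$, it is at most $Cp(h-h_0)$. In both cases it is smaller than the additional penalty $\lambda(\kappa-1)(h-h_0)$.

For the third claim, take $\tau<\tau^*$ so close to $\tau^*$ that $\tau(1-\tau)>\beta$, and let $m=\lfloor\tau p\rfloor$. Proposition~\ref{prop:lower} applies for all small $\varepsilon$. By \eqref{eq:ratio} it provides an ordered tree on which \eqref{eq:crit} exceeds $\ell(P)+\kappa^m$. With high probability, therefore,
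\begin{equation}\label{eq:sandwich}
\kappa^m+\lambda\hat d\le\ell(\hat\T)-\ell(P)\le\bigl(\hat\tau(1-\hat\tau)+\epsilon_p\bigr)\Lambda\hat d .
\end{equation}
It follows that $\hat\tau\ge\tau-o(1)$ and $\hat\tau(1-\hat\tau)\ge\beta-o(1)$. Together with the initial bound on $\hat\tau$, the latter gives $\hat\tau\le\tau^*+o(1)$. Now let $\tau$ increase to $\tau^*$. A uniform $P$ lies in every model, so by Lemma~\ref{lem:lik} the middle term of \eqref{eq:sandwich} then equals $n\KL(\hat P\|P)$.
\end{proof}

The order of the critical price cannot be improved by abandoning penalized likelihood.

\begin{theorem}\label{thm:minimax}
Fix $0<\tau<\min\{\alpha,1\}$ and let $d=N^{\tau+o(1)}$. Let $\mathcal R_d$ be the union of the models of the class with dimension at most $d$. With $\lambda=\Lambda$, we have $H^2(P,\hat P)\le C\Lambda d/n$ with high probability, uniformly over $P\in\mathcal R_d$. Conversely, for large $p$, every estimator $\check P$ has some $P\in\mathcal R_d$ under which $H^2(P,\check P)\ge c\Lambda d/n$ with probability at least $1/2$.
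\end{theorem}

\begin{proof}
The upper bound is \eqref{eq:oracle}. For the lower bound, use the construction in the proof of Proposition~\ref{prop:lower} around the uniform distribution $P_u$. Take $g=1$, $\zeta=1/10$, $m=\lfloor\log_\kappa(d/2)\rfloor$ and $R$ maximal. Since $\tau<\alpha$, we have $\delta_\gamma\to0$ and $J/n\to0$. Every $Q_f$ lies in $\mathcal R_d$, and $J\ge c\Lambda d$ as in \eqref{eq:ratio}. Because the blocks are conditionally independent,
\[
n\KL(Q_f\|P_u)\le n\sum_{\gamma\in f}P_u(\gamma)\delta_\gamma^2=\zeta^2J .
\]

Suppose that $f$ and $f'$ differ in $\Delta_{wl}$ groups belonging to $(w,l)$, and in $\Delta$ groups altogether. Given $w$, the squared Hellinger distance between their laws of block $l$ is $(\frac12+o(1))\zeta^2\kappa^m\Delta_{wl}/n$. The sum of these terms over $l$ is at most $\zeta^2J/n\to0$, so the squared distance between the product laws is asymptotic to that sum. Averaging over $w$,
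\[
H^2(Q_f,Q_{f'})=\bigl(\tfrac12+o(1)\bigr)\zeta^2\Delta/n .
\]
The Varshamov--Gilbert bound \citep[Lemma~2.9]{Tsybakov} gives at least $2^{J/8}$ selections with pairwise $\Delta\ge J/8$. By Fano's inequality, every test between them has average error probability at least $1-(\zeta^2J+\log2)/\log2^{J/8}>1/2$. Apply this to the test that chooses the $Q_f$ nearest to $\check P$.
\end{proof}

\subsection{The Bayesian information criterion}

If $\alpha<\infty$ then the BIC has $\beta=0$. By Theorem~\ref{thm:main} it fits uniform noise with $\min(n,N)^{1+o(1)}$ parameters. We now locate the sample size at which Haughton's conclusion takes over.

\begin{theorem}\label{thm:bic}
Let $P$ be padded, let $\log p=o(\log n)$ and $\lambda=\frac12\log n$, and fix $\varepsilon>0$.
\begin{enumerate}
\item If $\log n\ge(\frac12+\varepsilon)\Lambda$ then with high probability $\M(\hat\T)$ contains $P$ and has the least dimension among the models of the class that do. This dimension is $(\kappa-1)p+O(1)$.
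\item If $\log n\le(\frac12-\varepsilon)\Lambda$ then with high probability $\hat d\ge\min(n,N)^c$, which exceeds every power of $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\T_0$ have least dimension among the trees of the class whose model contains $P$. It has at most $p+\kappa^q$ stages. In the first case, Theorem~\ref{thm:main} gives $\hat d\le d(\T_0)$ and $H^2(P,\hat P)\le Cp\log n/n\to0$. By Lemma~\ref{lem:excess}, the model of $\hat\T$ is the product of a model on a set $W\supseteq[q]$ of bounded size and an independence model. It contains $P$ if the first factor contains $P_W$.

Up to renaming the irrelevant variables, there are finitely many possible pairs of first factor and margin $P_W$. Each model is closed in the open simplex, because its labels are conditional probabilities. So a first factor that does not contain $P_W$ lies at Hellinger distance at least $c$ from it. Taking margins does not increase $H$, and the first claim follows.

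In the second case, apply Proposition~\ref{prop:lower} with a small enough tolerance, with
\[
m=\Bigl\lfloor\min\Bigl\{\frac p2,\frac{\log n}{2\log(1/\eta)}\Bigr\}\Bigr\rfloor
\]
and with $R$ maximal. If the first term is the minimum then $Rm\log\kappa\sim\Lambda/4$, while $\lambda\le(\frac14-\frac\varepsilon2)\Lambda$. Otherwise $Rm/\lambda\to\infty$. In both cases \eqref{eq:sandwich} holds with high probability, and so $\hat d\ge\kappa^m/\Lambda$.
\end{proof}

The same arguments place the neighbouring classes on either side. The last claim below reflects a familiar effect in clustering: the best split of a homogeneous sample explains a fixed share of its variance \citep{Hartigan}.

\begin{corollary}
Let $P$ be uniform, let $\log p=o(\log n)$ and fix $\varepsilon>0$. The probability that the BIC selects the independence model behaves as follows.
\begin{center}
\begin{tabular}{lll}
Class of trees & Tends to one if & Tends to zero if\\ \hline
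simple & $n\ge N^{2+\varepsilon}$ & $n\le N^{2-\varepsilon}$\\
regular & $\log n\ge(\frac12+\varepsilon)\Lambda$ & $\log n\le(\frac12-\varepsilon)\Lambda$\\
all staged trees & $\log n\ge5N$ & $\log n\le cN$
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
The middle row is Theorem~\ref{thm:bic}. For the other rows, note that by Proposition~\ref{prop:upper} the independence model has log-likelihood at most $\ell(P)+O(p^3)$ with high probability.

A simple diagram with $k$ stages has at most $(\kappa-1)k+1$ repeated links in a depth-first traversal. So there are at most $p^k2^{\kappa k}k^{(\kappa-1)k+1}$ such diagrams, and Lemma~\ref{lem:dev} gives \eqref{eq:dev} with $B_\T=(\log N+O(\log p))\,d(\T)$. If $n\ge N^{2+\varepsilon}$, the proof of \eqref{eq:oracle} then shows that $\hat\T$ has at most $Cp$ stages. By the last sentence of Lemma~\ref{lem:excess}, the count leading to \eqref{eq:local} improves to $\exp(Ch\log p)$. Hence $h$ additional stages gain at most $Ch\log p<\lambda h$.

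If $n\le N^{2-\varepsilon}$, apply Proposition~\ref{prop:lower} with a small tolerance $\varepsilon'$, with $R=1$ and with $m=\lfloor(1-\varepsilon')\log_\kappa\min(n,N)\rfloor$. On the resulting simple tree, \eqref{eq:crit} exceeds $\ell(P)+\kappa^m$.

Among all staged trees, \eqref{eq:agrawal} gives $\ell(\T)-\ell(P)\le2N$ for every $\T$ with high probability. If $\log n\ge5N$, this is less than the penalty for one additional stage. For the converse we may assume $\log n\ge\Lambda/4$, since otherwise a regular tree already beats the independence model. Apply Lemma~\ref{lem:gain} with $m=p-2$, $a=0$ and $A=g=R=1$. All $\delta_\gamma$ are equal, so $Q_f$ lies in a model with two stages for $X_p$ and one for each other variable. This single additional stage gains $(1+o(1))N\mu_\kappa^2/(2\kappa^2)$ or more, which exceeds its penalty when $\log n\le cN$.
\end{proof}

These results concern exact maximizers of the criterion, and we make no claim about particular greedy searches. The relative errors in our bounds decay slowly, of order $\log\log p/\log p$ in Proposition~\ref{prop:upper}, so the constants should not be used to calibrate a penalty for a small number of variables.

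\end{document}
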